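\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathcal{S}_{++}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}

\title{Interneurons can prevent recurrent neural networks from\\
forgetting their initialization during statistical adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The responses of an adaptive circuit should eventually be determined by its inputs and not by its initial synaptic weights. Lipshutz, Pehlevan and Chklovskii compared two linear recurrent networks for statistical whitening and showed that, for a fixed input covariance, the network with interneurons sheds a large initialization far sooner than the network with direct recurrent connections. We ask whether the networks still forget their initialization when the covariance keeps changing. The direct network always does. We prove that the network with interneurons forgets in every environment if and only if it has at most two principal neurons. With three, periodically rotating a single input distribution can produce arbitrarily many stable responses, or chaos. With $n$ principal neurons, an angular speed of order $1/\log n$ is enough, even though the network adapts to every fixed covariance at a rate that does not depend on $n$. Both networks descend the same convex function of their effective recurrent weights, so the permanent memory is caused by the overparameterization that also causes the acceleration.
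\end{abstract}

\section{Introduction}

Sensory circuits operate on inputs whose statistics do not stay fixed. A standard model of their response to such changes is adaptive whitening, in which recurrent synapses are continually adjusted so that the outputs become uncorrelated and have unit variance \citep{pehlevan2015,lipshutz2023}. In a changing environment these synapses never reach an equilibrium. One can still ask that two copies of the circuit, exposed to the same inputs for long enough, come to respond in the same way. Do whitening circuits have this property, and does the answer depend on whether their recurrent interactions pass through interneurons?

For a fixed covariance, interneurons help. \citet{lipshutz2023} studied a network with a direct recurrent weight matrix $M$ and a network in which interneurons replace $M$ by a product $WW^\top$. Starting from large weights, the first needs a time linear in their size to converge. The second needs only logarithmic time, and its error decays at a rate bounded below independently of the dimension, the covariance and the initialization. For changing statistics their evidence is a simulation with two principal neurons, in which the network with interneurons again adapts faster.

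In this work, we analyze both networks with a time-dependent covariance and find that the comparison can reverse. The direct network forgets its initialization in every environment. The network with interneurons does so when it has two principal neurons, but not when it has three or more. The failure comes from the lag with which the weights follow a rotating direction of high variance. This lag leaks activity into the other outputs, and the Hebbian growth driven by the leak can cancel the weight decay that is responsible for fast convergence. By scheduling the rotation, we make the remaining weights follow any prescribed smooth dynamics.

Our question lies between two lines of work. Whitening circuits with interneurons have been simulated in changing contexts \citep{duong2023a,duong2023b}, while recent convergence theorems for related Hebbian/anti-Hebbian networks assume a fixed covariance \citep{centorrino2025,lipshutz2026}. In systems theory, contracting systems are known to forget their initial state under arbitrary inputs \citep{lohmiller1998}. An example on positive definite matrices is the Riccati recursion of the Kalman filter \citep{bougerol1993}. Conversely, \citet{sontag2009} designed systems that converge for every constant input and are chaotic for a periodic one; see also \citep{nikolaev2018}. Here the equation is given, it is a gradient flow for each constant input, and we may only choose the orientation of the data. Our construction treats this as a problem of steering all initial conditions with one control, in the spirit of \citet{agrachev2022}. We know of no earlier result on whether the network with interneurons forgets in a changing environment.

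In summary, our contributions are (i) a proof of exponential forgetting for two principal neurons, and for well-conditioned inputs in any dimension; (ii) a construction of multistable and chaotic synaptic dynamics for three or more principal neurons; and (iii) a proof that, in large networks, arbitrarily slow rotation of the inputs is enough to produce them.

\section{Statistical whitening in changing environments}

Let $\PD^n$ be the set of positive definite $n\times n$ matrices. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. An \emph{environment} is a piecewise continuous input covariance $C:[0,\infty)\to\PD^n$ such that
\[
    c_-I\preceq C(t)\preceq c_+I\qquad\text{for all }t
\]
and some constants $c_\pm>0$. It is \emph{rotating with speed at most $v$} if $C(t)=R(t)C_0R(t)^\top$, where $R(t)$ is a continuous, piecewise smooth path of rotations with $\|\dot R(t)\|\le v$.

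We use the continuous synaptic dynamics of \citet[section 6]{lipshutz2023}. The direct network has $n$ principal neurons and maps an input $x$ to the output $M^{-1}x$, where $M\in\PD^n$ evolves by
\begin{equation}\label{eq:M}
    \dot M=M^{-1}C(t)M^{-1}-I.
\end{equation}
The network with $k\ge n$ interneurons has a full rank weight matrix $W\in\R^{n\times k}$ and output $A^{-1}x$, where $A:=WW^\top$. Its output covariance is $Y:=A^{-1}CA^{-1}$, and its weights evolve by $\dot W=YW-W$, the sum of a Hebbian term and a decay term. Therefore
\begin{equation}\label{eq:A}
    \dot A=A^{-1}C(t)+C(t)A^{-1}-2A.
\end{equation}
Every solution of \eqref{eq:A} arises in this way, for every $k\ge n$. Up to a constant factor, the two learning rules are the gradient flows of $\Tr(M^{-1}C+M)$ with respect to $M$ and with respect to the factor $W$ in $M=WW^\top$. When $C$ is constant, \citet[Proposition 2]{lipshutz2023} prove that
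\begin{equation}\label{eq:static}
    \|C-A(t)^2\|_F\le e^{-2t}\|C-A(0)^2\|_F .
\end{equation}

We say that a network \emph{forgets its initialization} in an environment if the difference of any two solutions of \eqref{eq:M}, respectively \eqref{eq:A}, tends to zero. We compare $A$ rather than $W$ because $A$ determines the outputs.

\section{Analyses of the synaptic dynamics}

This section states the main results. All proofs are in Appendix \ref{app:proofs}.

\subsection{The network with direct recurrent connections}

The function $\Tr(M^{-1}C+M)$ is convex in $M$ for every $C$, so the usual contraction argument applies. We record the outcome for comparison.

\begin{proposition}\label{prop:direct}
In any environment, let $M,M'$ solve \eqref{eq:M}, and put $\Lambda:=\max\{\|M(0)\|,\|M'(0)\|,\sqrt{c_+}\}$. Then
\[
    \|M(t)-M'(t)\|_F\le e^{-2c_-t/\Lambda^3}\,\|M(0)-M'(0)\|_F .
\]
\end{proposition}

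\subsection{Forgetting in the network with interneurons}

The objective is not convex in $W$. Nevertheless, there are two cases in which the network with interneurons forgets, and in both it keeps its logarithmic dependence on the initialization.

\begin{theorem}\label{thm:forget}
Suppose $n\le2$ or $c_+\le9c_-$. There are $K,\nu>0$, depending only on $n$ and $c_\pm$, such that any two solutions $A,A'$ of \eqref{eq:A} satisfy
\[
    \|A(t)-A'(t)\|_F\le Ke^{-\nu(t-t_0)}\qquad\text{for }t\ge t_0:=1+\tfrac12\log(\Lambda/\sqrt{c_+}),
\]
where $\Lambda:=\max\{\|A(0)\|,\|A'(0)\|,\sqrt{c_+}\}$.
\end{theorem}

For $n=2$ the proof separates the size of $A$ from its shape. The size $\Tr A^2$ obeys a stable linear equation in every dimension. For $2\times2$ matrices, the Cayley--Hamilton theorem shows that infinitesimal perturbations which preserve the size contract in Hilbert's projective metric \citep{birkhoff1957}, whatever the input.

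\subsection{Permanent memory in the network with interneurons}

In an environment with period $T$, the long-term behavior is governed by the \emph{period map} $A(0)\mapsto A(T)$. We show that this map can imitate an arbitrary one. Fix a compact cube $Q\subset(0,\infty)^d$, an $\R^d$-valued map $f$ that is $C^1$ near $Q$ and sends $Q$ into its interior, and a tolerance $\delta\in(0,1)$.

For $A\in\PD^r$, let $\xi(A)\in\R^d$ consist of the last $d$ diagonal entries of $A$. In the network, these are the strengths with which $d$ of the principal neurons inhibit themselves through the interneurons. A map $\Phi$ on $\PD^r$ \emph{$\delta$-simulates} $f$ if $\xi$ can be completed to smooth coordinates $(\xi,\zeta)$ on an open subset of $\PD^r$ with two properties. First, the range of the coordinates contains the box
\[
    \mathcal B:=Q\times[-1,1]^{r(r+1)/2-d},
\]
and $\Phi$ maps $\mathcal B$ into its interior. Second, on $\mathcal B$, the values and the derivative of $\Phi$ differ by less than $\delta$ from those of
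\[
    (\xi,\zeta)\mapsto(f(\xi),0).
\]
Here we use the maximum norm and the operator norm it induces. Both properties survive $C^1$-small perturbations of $\Phi$.

\begin{theorem}\label{thm:main}
Let $n\ge2d+1$, and let $v>0$ satisfy
\begin{equation}\label{eq:speed}
    v>\sqrt{2d}\qquad\text{or}\qquad v\,\bigl(\log(n-2d)-1\bigr)>\frac\pi2 .
\end{equation}
For every $f$ and $\delta$ as above, there is a periodic environment, rotating with speed at most $v$, in which the period map of \eqref{eq:A} $\delta$-simulates $f$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose $n\ge3$ and $v>\sqrt2$, or suppose $v>0$ and $n>2+e^{1+\pi/(2v)}$. Each of the following occurs in some periodic environment rotating with speed at most $v$.
\begin{enumerate}
    \item[(a)] Given any finite set of positive numbers, there is for each of them an asymptotically stable $T$-periodic solution with $A_{nn}(0)$ as close to that number as desired.
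    \item[(b)] There are disjoint closed intervals $I_0,I_1$ such that, for every binary sequence $(i_j)_{j\ge0}$, some solution satisfies $A_{nn}(jT)\in I_{i_j}$ for all $j$.
\end{enumerate}
If $n\ge5$ and \eqref{eq:speed} holds with $d=2$, then the following also occurs.
\begin{enumerate}
    \item[(c)] Every initialization in a nonempty open set has a positive Lyapunov exponent.
\end{enumerate}
In particular, the network with interneurons forgets its initialization in every environment if and only if $n\le2$.
\end{corollary}

The second condition in \eqref{eq:speed} should be compared with \eqref{eq:static}. Although the network relaxes at rate at least $2$ in every dimension, no positive speed is slow enough to guarantee forgetting in every dimension. Continuous variation is not essential either. By Fact \ref{fact:control} in Appendix \ref{app:ode}, the behaviors (a)--(c) persist when $C(t)$ is replaced by a fine piecewise constant approximation, that is, by a cycle through finitely many input distributions.

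\section{Derivation of the environments}

We now describe the construction behind Theorem \ref{thm:main} and state the two lemmas on which it rests.

\subsection{Synaptic dynamics in a rotating frame}

Consider the following generalization of \eqref{eq:A}, in which the decay is a matrix $G$:
\begin{equation}\label{eq:B}
    \dot B=B^{-1}D(t)+D(t)B^{-1}-G(t)B-BG(t)^\top .
\end{equation}
A \emph{schedule} is a pair $(D,G)$ of bounded, piecewise continuous matrix functions on an interval $[0,T]$, with $D$ uniformly positive definite. Its \emph{map} is $B(0)\mapsto B(T)$. If $\Omega$ is skew-symmetric, $\dot R=R\Omega$ and $R(0)=I$, then $A$ solves \eqref{eq:A} exactly when $R^\top AR$ solves \eqref{eq:B} with
\begin{equation}\label{eq:frame}
    D=R^\top CR,\qquad G=I+\Omega .
\end{equation}

\subsection{A direction of high variance modifies the decay}

Rotation changes only the skew-symmetric part of $G$. However, when one direction has very large variance, the other directions experience a change in the symmetric part as well. Define the \emph{reduction} of a matrix by
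\[
    G=\begin{pmatrix}g&\gamma'^\top\\ \gamma&G_*\end{pmatrix}
    \qquad\longmapsto\qquad
    G^{\mathrm{red}}:=G_*-\frac{\gamma\gamma^\top}{g}.
\]
This is not the Schur complement of $G$, since the row $\gamma'$ plays no role.

\begin{lemma}\label{lem:reduce}
Let $G$ be piecewise constant on $[0,T]$, with a constant corner entry $g>0$ such that $e^{-4gT}<\delta$. If the map of the schedule $(D,G^{\mathrm{red}})$ $\delta$-simulates $f$, then so does the map of $(\diag(g\eps^{-2},D),G)$, for all sufficiently small $\eps>0$.
\end{lemma}

For example, if the first axis turns with velocity $\omega$, then $g=1$, $\gamma=\omega$ and $G^{\mathrm{red}}=I-\omega\omega^\top$. In terms of the circuit, the weights trail the dominant direction by an angle proportional to the inhibition in the weak directions. The leaked input is then divided by that same inhibition. As a result, it adds $\omega\omega^\top$ to the covariance of the weak outputs regardless of their weights, and for $|\omega|>1$ Hebbian growth along $\omega$ exceeds the decay.

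\subsection{Steering the directions of low variance}

Control of this rank one term, together with slow rotation of the weak directions, is enough to simulate any map.

\begin{lemma}\label{lem:program}
Let $m=2d$ and $\eta,T_0>0$. There is an $m\times m$ schedule of length $T\ge T_0$ whose map $\delta$-simulates $f$ and which has the form
\[
    D(t)=O(t)D_0O(t)^\top,\qquad G(t)=I-\omega(t)\omega(t)^\top .
\]
Here $O$ is a smooth path of rotations with $O(0)=O(T)=I$ and $\|\dot O\|\le\eta$, and $\omega$ is piecewise constant with $|\omega|\le\sqrt m+\eta$.
\end{lemma}

The proof uses the diagonal entries of $B$ as registers, much as in approximation theorems for deep narrow networks \citep{kidger2020}. Half of them hold $\xi$, and the other half accumulate a small multiple of $f(\xi)$ on top of a constant. The main point is that the dynamics can subtract a constant from a register, after which the small multiple can be amplified.

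\subsection{Slow rotations}

With one dominant direction, the two lemmas require a speed of order one. To lower it, we use $p=n-2d$ dominant directions with widely separated variances and apply Lemma \ref{lem:reduce} $p$ times. Repeated reduction of $I+\Omega$ performs Gaussian elimination on the \emph{symmetric} matrix that has the same lower triangle as $I+\Omega$. Reversing the signs in one triangle of a $p\times p$ matrix can increase its norm by a factor of order $\log p$, as the classical Hilbert matrix example shows \citep{kwapien1970}. A rotation with speed of order $1/\log p$ can therefore bring the last pivot $g$ arbitrarily close to zero. An arbitrarily small $\gamma$ then gives the term $\gamma\gamma^\top/g$ the size that Lemma \ref{lem:program} requires.

\section{Discussion}

We compared two whitening networks when the input statistics change continually. The direct network may be slow, but its responses are eventually determined by its inputs. The network with interneurons is fast in every fixed environment, yet with three or more principal neurons its responses can depend on its initial weights forever. Thus overparameterization can preserve global convergence and improve its rate while destroying contraction. By Theorem \ref{thm:forget}, no experiment on these dynamics with two principal neurons could reveal the difference.

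Our results concern the continuous dynamics and worst-case environments. The condition numbers and periods in Theorem \ref{thm:main} arise from nested limits, and we have not estimated them or simulated the construction. Some ill-conditioning is necessary, by Theorem \ref{thm:forget}. We do not know whether alternating between only two distributions can prevent forgetting. We also do not know whether, for each $n$, some positive speed guarantees forgetting for every input spectrum. Theorem \ref{thm:main} shows that such a speed would be at most $(\pi/2+o(1))/\log n$.

\appendix

\section{Limits of flows}\label{app:ode}

Throughout the appendices, convergence of maps means $C^1$ convergence on compact subsets of the domain of the limit. It is preserved by composition. We use two standard facts.

\begin{fact}\label{fact:control}
Consider $\dot s=\sum_iu_i(t)F_i(s)$ with finitely many smooth vector fields $F_i$. If the controls $u^{(j)}$ are uniformly bounded and $\int_0^tu^{(j)}\to\int_0^tu$ for all $t\le T$, then their time-$T$ maps converge to that of $u$.
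\end{fact}

See \citet[chapter 8]{agrachev2004}. This covers bounded $L^1$ approximation of a control, and also rapid cycling through several values with a prescribed average. It applies to \eqref{eq:B}, whose right-hand side is linear in $(D,G)$.

\begin{fact}\label{fact:product}
If $\phi_\tau(s)=s+\tau F(s)+O(\tau^2)$ is smooth in $(\tau,s)$ near $\tau=0$, then the $j$-fold iterate of $\phi_{t/j}$ converges to the time-$t$ flow of $F$ as $j\to\infty$.
\end{fact}

This is the convergence theorem for one-step methods \citep[section II.3]{hairer1993}, applied to the equation together with its variational equation. We also need a form of the theorem of \citet{tikhonov1952} that includes derivatives, and we give its proof.

\begin{lemma}\label{lem:fast}
For $s$ in an open set $U$, $b\in\R^r$ and $t\in[0,T]$, consider
\[
    \dot s=F(s,b,t,\eps),\qquad \dot b=-\eps^{-1}N(s)(b-h(s))+\tilde F(s,b,t,\eps).
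\]
Assume that $h$ and $N:U\to\PD^r$ are smooth, and that $F,\tilde F$ are piecewise continuous in $t$. Assume that on each compact subset of $U\times\R^r$, for small $\eps\ge0$, the functions $F,\tilde F$ and their first two derivatives in $(s,b,\eps)$ are bounded. If $\dot s=F(s,h(s),t,0)$ has a time-$T$ map $\phi:U\to U$, then, as $\eps\to0$, the time-$T$ map of the full system converges to $(s,b)\mapsto(\phi(s),h(\phi(s)))$.
\end{lemma}

\begin{proof}
Replacing $b$ by $b-h(s)$, we may assume $h=0$. Fix a compact set of initial conditions. Follow a solution until $s$ leaves a fixed compact neighborhood of the limiting trajectories $\bar s$, or $|b|$ exceeds $|b(0)|+1$. Until then $N\succeq cI$ for some $c>0$. With $E(t):=e^{-ct/\eps}$, we have $|b|\le|b(0)|E+O(\eps)$. Hence $\int|b|\,dt=O(\eps)$, and Gronwall's inequality gives $s-\bar s=O(\eps)$. For small $\eps$, these estimates therefore hold up to time $T$.

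A solution $(s',b')$ of the variational equation with unit initial norm satisfies, for some constant $K$,
\[
    \frac{d|s'|}{dt}\le K(|s'|+|b'|),\qquad
    \frac{d|b'|}{dt}\le-\Bigl(\frac c\eps-K\Bigr)|b'|+K\Bigl(1+\frac E\eps\Bigr)|s'| .
\]
For small $\eps$, the derivative of $|s'|+(2K\eps/c)|b'|$ is at most a constant times $|s'|$, so $s'=O(1)$. The second inequality then gives $|b'|=O((1+t/\eps)E+\eps)$. Thus $b'(T)$ and $\int|b'|\,dt$ are $O(\eps)$. The coefficient $\partial_sF$ differs from its value along $(\bar s,0,t,0)$ by $O(\eps+|b|)$. A second application of Gronwall's inequality shows that $s'$ is within $O(\eps)$ of the corresponding variation of $\bar s$.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

Let $\lambda$ be the largest or smallest eigenvalue of a solution of \eqref{eq:B}, with unit eigenvector $q$. For almost every $t$,
\begin{equation}\label{eq:eig}
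    \frac{d\lambda^2}{dt}=4q^\top Dq-4\lambda^2q^\top Gq .
\end{equation}
Hence solutions of \eqref{eq:A} and \eqref{eq:B} remain in a compact subset of the positive definite cone on bounded time intervals, and the map of a schedule is defined everywhere.

\subsection{Proof of Proposition \ref{prop:direct}}

\begin{proof}
The extreme eigenvalues of $M$ satisfy $\dot\lambda=q^\top Cq/\lambda^2-1$. So every solution starting on the segment from $M(0)$ to $M'(0)$ stays uniformly positive definite and has norm at most $\Lambda$. Put $Y=M^{-1}CM^{-1}\succeq c_-\Lambda^{-2}I$. A variation $H$ of such a solution satisfies $\dot H=-M^{-1}HY-YHM^{-1}$, so
\[
    \frac12\frac{d}{dt}\|H\|_F^2=-2\Tr(HM^{-1}HY)\le-2c_-\Lambda^{-3}\|H\|_F^2 .
\]
Integrating over the segment proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:forget}}

\begin{proof}
By \eqref{eq:eig}, the compact convex set
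\[
    \mathcal K:=\{A:\tfrac89\sqrt{c_-}\,I\preceq A\preceq\tfrac43\sqrt{c_+}\,I\}
\]
is forward invariant. At time $t_0$ the squared eigenvalues of both solutions lie between $(1-e^{-4})c_-$ and $(1+e^{-4})c_+$, so both solutions are in $\mathcal K$. It therefore suffices to prove uniform exponential decay of variations $H$ along solutions in $\mathcal K$. These satisfy
\begin{equation}\label{eq:H}
    \dot H=-A^{-1}HA^{-1}C-CA^{-1}HA^{-1}-2H .
\end{equation}

\emph{The case $n\le2$.} Equation \eqref{eq:A} gives $\frac d{dt}\Tr A^2=4\Tr C-4\Tr A^2$. Differentiating with respect to the initial condition, we obtain
\begin{equation}\label{eq:size}
    \frac d{dt}\Tr(AH)=-4\Tr(AH).
\end{equation}
This settles $n=1$. For $n=2$, put $L:=A^{-1}H$, so that $AL=L^\top A$. From \eqref{eq:H} and $\dot A=YA+AY-2A$,
\[
    \dot L=-A^{-1}YAL-YL-A^{-1}LYA-YL^\top .
\]
It follows that
\[
    \frac d{dt}\Tr L=-4\Tr(YL),\qquad \frac d{dt}\Tr L^2=-4\Tr\bigl(Y(L^2+L^\top L)\bigr).
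\]
The matrix $L$ is similar to $A^{-1/2}HA^{-1/2}$, so it has real eigenvalues $\lambda_1,\lambda_2$. Let
\[
    \Delta:=(\lambda_1-\lambda_2)^2=2\Tr L^2-(\Tr L)^2,
\]
which is the squared length of $H$ in Hilbert's metric. Since $L^2-(\Tr L)L=-(\det L)I$,
\begin{equation}\label{eq:Delta}
    \dot\Delta=-8\Tr(YL^\top L)+8\det L\,\Tr Y\le8\det L\,\Tr Y .
\end{equation}

Let $q$ be a unit eigenvector of $A^{-1/2}HA^{-1/2}$ for $\lambda_1$, and put $\vartheta:=q^\top A^2q/\Tr A^2$. On $\mathcal K$ we have $\vartheta(1-\vartheta)\ge\beta$ for some $\beta>0$ depending only on $c_\pm$. Moreover,
\[
    \mu:=\frac{\Tr(AH)}{\Tr A^2}=\vartheta\lambda_1+(1-\vartheta)\lambda_2 .
\]
Therefore
\[
    \det L=\bigl(\mu+(1-\vartheta)(\lambda_1-\lambda_2)\bigr)\bigl(\mu-\vartheta(\lambda_1-\lambda_2)\bigr)
    \le\Bigl(1+\frac1{2\beta}\Bigr)\mu^2-\frac\beta2\Delta .
\]
On $\mathcal K$, the trace of $Y$ is bounded above and away from zero. So \eqref{eq:Delta} gives $\dot\Delta\le-\nu_1\Delta+K_1\mu^2$ with positive constants depending only on $c_\pm$. By \eqref{eq:size}, $\mu$ decays exponentially, and hence so does $\Delta$. Finally, $\mu^2+\Delta$ is comparable to $\lambda_1^2+\lambda_2^2$, and so to $\|H\|_F^2$, on $\mathcal K$.

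\emph{The case $c_+\le9c_-$.} Dividing $C$ by $c_-$ and $A$ by $\sqrt{c_-}$, we may assume $c_-=1$. On $\mathcal K$ we can write $A^{-1}=\frac14I+\frac78X$ and $C=I+8Z$ with $0\preceq X,Z\preceq I$. Since
\[
    XZ+ZX\succeq(X+Z)^2-(X+Z)\succeq-\tfrac14I,
\]
we have $A^{-1}C+CA^{-1}\succeq(\frac12-\frac74)I=-\frac54I$. Then \eqref{eq:H} gives
\[
    \frac12\frac d{dt}\|H\|_F^2=-\Tr\bigl(HA^{-1}H(A^{-1}C+CA^{-1})\bigr)-2\|H\|_F^2
    \le\Bigl(\frac54\cdot\frac98-2\Bigr)\|H\|_F^2 ,
\]
and the last coefficient is negative.
\end{proof}

\subsection{Proof of Lemma \ref{lem:reduce}}

\begin{proof}
Write the state of the larger system and its inverse as
\[
    \begin{pmatrix}a/\eps&b^\top\\ b&B\end{pmatrix}
    \qquad\text{and}\qquad
    \begin{pmatrix}\eps/\sigma&-\eps\beta^\top/\sigma\\ -\eps\beta/\sigma&S\end{pmatrix},
\]
where $\beta:=B^{-1}b$, $\sigma:=a-\eps b^\top\beta$ and $S:=B^{-1}+\eps\beta\beta^\top/\sigma$. For the schedule $(\diag(g\eps^{-2},D),G)$, the blocks of \eqref{eq:B} are
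\begin{align*}
    \dot a&=2g/\sigma-2ga-2\eps\gamma'^\top b,\\
    \dot b&=-\eps^{-1}(g\beta/\sigma+a\gamma)-\eps D\beta/\sigma-G_*b-gb-B\gamma',\\
    \dot B&=SD+DS-G_*B-BG_*^\top-\gamma b^\top-b\gamma^\top .
\end{align*}
On each interval where $G$ is constant, this system has the form in Lemma \ref{lem:fast}, with
\[
    s=(a,B),\quad a>0,\qquad N(s)=\frac gaB^{-1},\qquad h(s)=-\frac{a^2}gB\gamma .
\]
In the limiting system, $\dot a=2g(1/a-a)$, and $B$ solves \eqref{eq:B} with decay matrix $G_*-a^2\gamma\gamma^\top/g$. Its time-$T$ map has the form $(a,B)\mapsto(\alpha(a),\Phi_a(B))$ and is smooth. We have $\alpha(1)=1$ and $\alpha'(1)=e^{-4gT}$, and $\Phi_1$ is the map of $(D,G^{\mathrm{red}})$.

Let $h_*$ be the function $h$ for the last interval. Take the coordinates $(\xi,\zeta)$ for $B$ in which $\Phi_1$ simulates $f$, and append the coordinates $\hat a:=(a-1)/\rho$ and $\hat b:=b-h_*(a,B)$, where $0<\rho<1$. Apply Lemma \ref{lem:fast} on each interval and compose. As $\eps\to0$, the map of the larger schedule converges to
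\[
    (B,\hat a,\hat b)\mapsto\Bigl(\Phi_{1+\rho\hat a}(B),\ \frac{\alpha(1+\rho\hat a)-1}\rho,\ 0\Bigr).
\]
As $\rho\to0$, this converges in turn to $(B,\hat a,\hat b)\mapsto(\Phi_1(B),e^{-4gT}\hat a,0)$. Since $e^{-4gT}<\delta<1$ and we use the maximum norm, the last map satisfies both conditions for $\delta$-simulation on the enlarged box. These conditions are open, so we may fix a small $\rho$ and then take any sufficiently small $\eps$. For such $\eps$ we have $\sigma>0$ near the enlarged box, so its points are positive definite matrices.
\end{proof}

\subsection{Proof of Lemma \ref{lem:program}}

\begin{proof}
Call a schedule \emph{simple} if $D$ and $G$ are piecewise constant and $G$ is symmetric. Call a $C^1$ map from an open subset of $\PD^m$ to $\PD^m$ \emph{reachable} if it is a limit of maps of simple schedules. Compositions and limits of reachable maps are reachable. Steps 1--7 produce a simple schedule that simulates $f$, and Step 8 puts it in the required form.

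\emph{Step 1: congruences.} Letting $D\to0$ with $G$ constant shows that $B\mapsto VBV^\top$ is reachable for every $V=e^{-TG}\in\PD^m$, and hence for products of such matrices. If $\Sigma$ is positive diagonal, then
\[
    U\Sigma U^{-1}=(UU^\top)(U^{-\top}\Sigma U^{-1})
\]
is such a product. If $\Sigma$ also has distinct entries and $i\ne j$, then $(I+te_ie_j^\top)\Sigma$ is similar to $\Sigma$, so the shear $I+te_ie_j^\top$ is such a product as well. Shears and positive diagonal matrices generate all matrices with positive determinant. Thus $B\mapsto VBV^\top$ is reachable whenever $\det V>0$.

\emph{Step 2: rank one flows.} Conjugating the flow with constant $D$ and $G=0$ by a congruence gives the flow of
\[
    \dot B=PB^{-1}P'+P'B^{-1}P,\qquad P=VV^\top,\quad P'=VDV^\top .
\]
Here $P$ and $P'$ are arbitrary positive definite matrices. Letting them tend to $qq^\top$ and $q'q'^\top$, we see that the forward flow of
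\[
    X_{q,q'}(B):=(q^\top B^{-1}q')(qq'^\top+q'q^\top)
\]
is reachable, on its domain, for all $q,q'\in\R^m$. By Fact \ref{fact:product}, the same holds for sums of these fields.

\emph{Step 3: erasing the off-diagonal entries.} Let $\off$ denote the off-diagonal part of a matrix. The field $\sum_{i<j}X_{e_i,e_j}$ equals $\off(B^{-1})$. Its flow fixes the diagonal of $B$ and does not decrease $\det B$, so trajectories stay in compact subsets of $\PD^m$. A variation has a constant diagonal part $H_0$, and its off-diagonal part $H_1$ satisfies
\[
    \dot H_1=-\off(B^{-1}H_1B^{-1})-\off(B^{-1}H_0B^{-1}).
\]
Since $\Tr(H_1B^{-1}H_1B^{-1})\ge\|H_1\|_F^2/(\Tr B)^2$, the first term contracts $H_1$ at rate at least $(\Tr B)^{-2}$. Taking $H_0=0$, we see that the flow is a contraction on the convex set of positive definite matrices with a given diagonal. Hence $B(t)$ converges exponentially to its diagonal part, which is an equilibrium. The second term therefore tends to zero for any $H_0$, and so does $H_1$. These estimates are uniform on compact sets, so $B\mapsto\diag(B_{11},\dots,B_{mm})$ is reachable.

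\emph{Step 4: operations on registers.} Call a map $\phi$ from an open subset of $(0,\infty)^m$ to $(0,\infty)^m$ \emph{programmable} if $B\mapsto\diag(\phi(B_{11},\dots,B_{mm}))$ is reachable. Compositions and limits of programmable maps are programmable. Applying Step 3 before and after the maps of Steps 1 and 2 gives three operations on $s\in(0,\infty)^m$.
\begin{enumerate}
    \item[(i)] \emph{Linear maps} $s\mapsto Ns$, where $N$ has nonnegative entries and no zero row. A congruence by $V$ gives the matrix $(V_{ij}^2)$. Approximate $(\sqrt{N_{ij}})$ by invertible matrices $V$, and change the sign of a row if $\det V<0$.
    \item[(ii)] \emph{Resetting} a register $s_i$ to $1$. The flow of $X_{e_i,e_i}$ sends $s_i$ to $\sqrt{s_i^2+4t}$ and fixes the other registers. Divide $s_i$ by $\sqrt{4t}$ using (i), and let $t\to\infty$.
    \item[(iii)] \emph{Weak coupling.} For $q\in\R^m$ and small $\tau\ge0$, the time-$\tau$ flow of $X_{q/\sqrt2,\one}$, where $\one$ is the vector of ones, gives a map that is smooth in $(\tau,s)$ and has the expansion
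    \[
        s\mapsto s+\tau q\sum_j\frac{q_j}{s_j}+O(\tau^2).
    \]
\end{enumerate}
From now on we write $s=(u,\xi)$ with $u,\xi\in(0,\infty)^d$.

\emph{Step 5: subtracting a constant.} Let $\lambda>0$. Reset $u$ to $\one$, apply (iii) with $q=(-\lambda^{-1}e_1,\lambda\one)$, and reset $u$ again. The effect on $\xi$ is
\[
    \xi\mapsto\xi+\tau\Bigl(-1+\lambda^2\sum_i\frac1{\xi_i}\Bigr)\one+O(\tau^2).
\]
Apply Fact \ref{fact:product} with $t=1$, and then let $\lambda\to0$. This shows that $(u,\xi)\mapsto(\one,\xi-\one)$ is programmable on the set where all $\xi_i>1$.

\emph{Step 6: approximating $f$.} Let $Q'$ be a slightly larger cube on which $f$ is $C^1$ and has positive components. Put $\tilde\xi:=(1,\xi_2,\dots,\xi_d)$. We claim that $f$ is a $C^1(Q')$ limit of functions
\begin{equation}\label{eq:dictionary}
    \tilde f(\xi)=\sum_{j=1}^J\frac{c_j}{\xi_1+w_j^\top\tilde\xi},
    \qquad c_j,w_j\in\R^d,\quad 0\le w_1\le\dots\le w_J\text{ entrywise}.
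\end{equation}
We extract monomials by differencing in the weights, as in \citet{leshno1993}. The map $\xi\mapsto z:=\tilde\xi/\xi_1$ is a diffeomorphism of $(0,\infty)^d$, and $\xi_1\tilde f=\sum_jc_j/(1+w_j^\top z)$. Polynomials are dense in $C^1$ on compact sets. So it suffices to approximate all monomials $z^\alpha$ up to a given degree $r$, with scalar coefficients and a common choice of the $w_j$.

Let $J$ be the number of these monomials. Choose $0<\bar w_1<\dots<\bar w_J$ entrywise so that the square matrix $(\bar w_j^\alpha)_{j,\alpha}$ is invertible. This is possible because its determinant is a nonzero polynomial and the increasing tuples form an open set. Given $\alpha$, choose scalars $c_j$ such that $\sum_jc_j\bar w_j^{\alpha'}$ equals $1$ for $\alpha'=\alpha$ and $0$ for all other $|\alpha'|\le r$. Expanding the geometric series gives
\[
    \lambda^{-|\alpha|}\sum_j\frac{c_j}{1+\lambda\bar w_j^\top z}\ \longrightarrow\ (-1)^{|\alpha|}\frac{|\alpha|!}{\alpha!}z^\alpha\qquad\text{as }\lambda\to0,
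\]
in $C^1$ on compact sets. This proves the claim, with $w_j=\lambda\bar w_j$.

\emph{Step 7: evaluating $f$.} Take $\tilde f$ as in \eqref{eq:dictionary}, with positive components on $Q'$, and put $w_0=0$. Reset $u$ to $\one$. For $j=1,\dots,J$, first use (i) to add $(w_j-w_{j-1})^\top(u_1,\xi_2,\dots,\xi_d)$ to the register $\xi_1$, and then apply (iii) with $q=(c_j,e_1)$.

Let $\xi$ now denote the initial contents of the registers. Just before the $j$th coupling, $u=\one+O(\tau)$ and the register $\xi_1$ contains $\xi_1+w_j^\top\tilde\xi+O(\tau)$. So after the last coupling,
\[
    u=\one+\tau\bigl(\tilde f(\xi)+\beta\bigr)+O(\tau^2),\qquad \beta:=\sum_j(\one^\top c_j)c_j .
\]
The remainder is $O(\tau^2)$ in $C^1(Q')$, because every operation is smooth in $(\tau,s)$. Use (i) to overwrite each register $\xi_i$ by
\[
    (1-\tau\beta_i)u_i=1+\tau\tilde f_i(\xi)+O(\tau^2),
\]
which exceeds $1$ for small $\tau>0$. Apply Step 5, and then multiply these registers by $1/\tau$. The result is $(\one,\tilde f(\xi)+O(\tau))$. Letting $\tau\to0$ and then $\tilde f\to f$, we conclude that
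\[
    \Phi_*(B):=\diag\bigl(\one,f(\xi(B))\bigr)
\]
is reachable on the set where $\xi(B)$ lies in the interior of $Q'$.

Let $\zeta$ consist of the entries of $B-\diag(\one,\xi(B))$ on or above the diagonal, except the last $d$ diagonal entries. Multiply them by a constant large enough that the box $\mathcal B$ lies in $\PD^m$. In these coordinates $\Phi_*$ is exactly $(\xi,\zeta)\mapsto(f(\xi),0)$. Hence the map of some simple schedule $\delta$-simulates $f$.

\emph{Step 8: the form of the schedule.} Multiplying $(D,G)$ by a positive constant on an interval, and compressing that interval by the same factor, does not change the map. So we may assume $\Tr D=1$ throughout. Each value of $D$ is then a convex combination of matrices $qq^\top$ with $|q|=1$. By Fact \ref{fact:control}, we may cycle rapidly through these and still have a map that is defined near $\mathcal B$ and $\delta$-simulates $f$. Since $m\ge2$, the group $SO(m)$ is connected and acts transitively on the unit sphere. So the new $D$ can be approximated in $L^1$ by $O(t)(e_1e_1^\top+\lambda I)O(t)^\top$, where $\lambda>0$ is small and $O$ is a smooth loop based at $I$. By Fact \ref{fact:control}, this again preserves $\delta$-simulation.

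Next, slow down the whole schedule, so that $T\ge T_0$, $\|\dot O\|\le\eta$ and $\|G\|\le\min\{1,\eta^2/m\}$. On an interval where $G$ is constant, let $\mu_i$ and $q_i$ be the eigenvalues and orthonormal eigenvectors of $I-G\succeq0$. Then $G$ is the average of the $m$ matrices $I-\omega_i\omega_i^\top$, where $\omega_i:=\sqrt{m\mu_i}\,q_i$ has length at most $\sqrt m+\eta$. Cycling rapidly through these and applying Fact \ref{fact:control} once more completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $m=2d$ and $p=n-m\ge1$.

\emph{Step 1: the dominant directions.} Let $\Gamma$ be the skew-symmetric $p\times p$ matrix with $\Gamma_{ij}=1/(i-j)$ when $i-j$ is odd and $\Gamma_{ij}=0$ otherwise. It is a Toeplitz matrix whose symbol $2\mathrm i\sum_{l\ge1\text{ odd}}\sin(l\varphi)/l$ has modulus $\pi/2$ almost everywhere. Hence $\|\Gamma\|\le\pi/2$.

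Let $S_j$ be the leading $j\times j$ block of the symmetric matrix obtained by taking the absolute value of each entry of $\Gamma$. Conjugation by $\diag(1,-1,1,\dots)$ sends $S_j$ to $-S_j$. So for $\theta\ge0$ with $\theta\|S_p\|<1$, the matrices $I\pm\theta S_p$ are positive definite and have the same pivots
\[
    g_1=1,\qquad g_j=\frac{\det(I+\theta S_j)}{\det(I+\theta S_{j-1})}>0\quad(2\le j\le p).
\]
We claim that $\theta$ and $\eta>0$ can be chosen so that
\begin{equation}\label{eq:budget}
    \frac\pi2\theta+\sqrt{g_p}\,(\sqrt m+\eta)+\eta\le v .
\end{equation}
If $v>\sqrt m$, take $\theta=0$, so that $g_p=1$. Under the second condition in \eqref{eq:speed}, we have $p\ge3$ and
\[
    \|S_p\|\ge\frac{\one^\top S_p\one}p=\sum_{1\le l<p,\ l\text{ odd}}\Bigl(\frac2l-\frac2p\Bigr)\ge\log p-1 .
\]
The matrix $S_p$ is nonnegative and irreducible, so $\|S_{p-1}\|<\|S_p\|$ by the Perron--Frobenius theorem. Therefore $g_p\to0$ as $\theta$ increases to $1/\|S_p\|$, while $\pi\theta/2\le\pi/(2(\log p-1))<v$. This proves the claim.

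\emph{Step 2: the rotation.} Choose $T_0$ with $e^{-4g_jT_0}<\delta$ for all $j$, and take the schedule $(D,I-\omega\omega^\top)$ from Lemma \ref{lem:program}. On each interval where $\omega$ is constant, define
\[
    \Omega:=\pm\begin{pmatrix}\theta\Gamma&-\sqrt{g_p}\,e_p\omega^\top\\ \sqrt{g_p}\,\omega e_p^\top&0\end{pmatrix},
\]
with the plus sign on the first half of the interval and the minus sign on the second half. The solution of $\dot R=R\Omega$, $R(0)=I$, returns to $I$ at the end of each such interval. In particular, $R(T)=I$.

\emph{Step 3: repeated reduction.} Put $G_1:=I+\Omega$ and $G_{j+1}:=G_j^{\mathrm{red}}$. On and below the diagonal, reduction agrees with one step of Gaussian elimination on the symmetric matrix with the same lower triangle. For $G_1$, the leading $p\times p$ block of that symmetric matrix is $I\pm\theta S_p$. So for $j\le p$ the corner entry of $G_j$ is the constant $g_j$. For $j<p$, the last $m$ entries of the first column of $G_j$ vanish, so reduction does not alter the remaining entries of the last $m$ rows. Consequently,
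\[
    G_p=\begin{pmatrix}g_p&*\\ \pm\sqrt{g_p}\,\omega&I\end{pmatrix},\qquad G_{p+1}=I-\omega\omega^\top .
\]
Apply Lemma \ref{lem:reduce} to $G_p,G_{p-1},\dots,G_1$ in turn. We obtain a constant positive diagonal $p\times p$ matrix $\Sigma$ such that the map of $(\diag(\Sigma,D),I+\Omega)$ $\delta$-simulates $f$.

\emph{Step 4: the environment.} Define
\[
    \tilde R(t):=R(t)\diag(I,O(t)),\qquad C(t):=\tilde R(t)\diag(\Sigma,D_0)\tilde R(t)^\top .
\]
Since $\tilde R(0)=\tilde R(T)=I$, this extends to a periodic rotating environment. Its speed is at most $\|\Omega\|+\|\dot O\|\le v$, by \eqref{eq:budget}. By \eqref{eq:frame} and $R(T)=I$, its period map is the map obtained in Step 3.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
The assumptions for (a) and (b) imply those of Theorem \ref{thm:main} with $d=1$. Let $\Phi$ denote the period map that the theorem provides.

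(a) Let $Q$ contain the given numbers in its interior. Choose small disjoint closed intervals in $Q$ centered at these numbers, and let $f$ map each interval to its center. Take $\delta$ smaller than their half-lengths. For each interval, the part of $\mathcal B$ where $\xi$ lies in that interval is convex, and $\Phi$ maps it into its interior with Lipschitz constant at most $\delta<1$. It therefore contains an attracting fixed point of $\Phi$.

(b) Take $Q=[1,8]$, $I_0=[3,4]$ and $I_1=[5,6]$, and choose $f$ with $f(3)=f(5)=2$ and $f(4)=f(6)=7$. Call a path in $\mathcal B$ \emph{crossing} if $\xi$ takes a value at most $3$ and a value at least $6$ along it. For either $i$, a crossing path has a subpath along which $\xi$ stays in $I_i$ and passes from one endpoint to the other. Since $\delta<1$, the image of this subpath under $\Phi$ is crossing. Starting with any crossing path and following the sequence $(i_j)$, we obtain nested compact subpaths. Any point in their intersection is a suitable initialization.

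(c) Take $Q=[1,9]^2$, with polar coordinates $(\varphi,\varrho)$ about its center. Choose $f$ so that $f(\varphi,\varrho)=(2\varphi,2)$ near the annulus $1\le\varrho\le3$. For small $\delta$, the part of $\mathcal B$ over this annulus is mapped into its interior. On it, in the coordinates $(\varphi,\varrho,\zeta)$, the derivative of $\Phi$ is within $1/2$ of $\diag(2,0,\dots,0)$. A tangent vector whose largest component in absolute value is the first is mapped to another such vector, at least $3/2$ times as long. So every orbit in this set has a Lyapunov exponent of at least $\log(3/2)$ per period.

The final assertion follows from (a) and Theorem \ref{thm:forget}.
\end{proof}

\end{document}
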